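\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\TN}{\mathrm{TN}}
\DeclareMathOperator{\rank}{rank}

\title[Minimality by merging two vertices]{Minimality of Tree Tensor Networks by Merging Two Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the characterisation of minimal tree tensor networks due to Jovcheva, Seynnaeve, and Vannieuwenhoven. A representation of a nonzero tensor is minimal exactly when every local tensor has linearly independent slices along each of its bonds, and such a representation exists exactly when the bond dimensions satisfy local product inequalities. We prove both statements over every field. Over an infinite field, and under the same inequalities, the minimal tensors are Zariski open and dense among those represented by the network. The proof rests on one lemma about two adjacent vertices. The results of Carlini and Kleppe and of Ye and Lim on ranks, which the original proof takes as input, follow as consequences.
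\end{abstract}

\maketitle

\section{Introduction}
Tree tensor networks, which include tensor trains and the Tucker format, are used in machine learning, numerical analysis, and physics to store a large tensor as a collection of small ones. The small tensors sit at the vertices of a tree, and neighbours share a summation index whose range is called a \textit{bond dimension}. These dimensions govern the cost of storing the network and computing with it. One therefore wants to know: \textit{how can we recognise that none of the bond dimensions can be lowered?}

\begin{example}\label{ex:matrix}
A network with two vertices is a matrix factorisation
\[
M=AB^\top=\sum_{a=1}^r A_aB_a^\top,
\]
where $A_a$ and $B_a$ are the columns of $A$ and $B$. A linear relation among the $A_a$, or among the $B_a$, lets us remove one term. If there is no such relation, then $M$ has rank $r$, and no shorter sum exists.
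\end{example}

Jovcheva, Seynnaeve, and Vannieuwenhoven \cite{JSV25} proved that the same test, applied at both ends of every edge, decides minimality on any tree. From this they determined all minimal tuples of bond dimensions. Our aim is to prove their result more simply. The main observation is that \textit{a network which passes the test still passes it after two adjacent vertices are merged}. This reduces every tree to Example \ref{ex:matrix}.

\subsection{Related work}\label{sec:related}
In quantum physics, merging neighbouring tensors is a standard device known as \textit{blocking}. Molnar, Garre-Rubio, P\'erez-Garc\'ia, Schuch, and Cirac \cite{Mol+18} use the fact that blocking preserves injectivity to reduce large networks to ones with two or three sites. We borrow this strategy. Their injectivity requires the product of all bond spaces at a vertex to embed in the physical space, whereas the condition used here concerns one bond at a time.

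In applied mathematics, the link between local tensors of full rank and the ranks of global flattenings underlies the work of Holtz, Rohwedder, and Schneider on tensor trains \cite{HRS12} and of Uschmajew and Vandereycken on binary trees \cite{UV13}. More recently, de Colnet and Szeider \cite[Section 3]{CS26} minimised networks on binary trees over $\mathbb Q$ by a bottom-up and a top-down pass, each of which propagates full rank through Kronecker products.

In algebraic geometry, Carlini and Kleppe \cite{CK11} determined the possible multilinear ranks of a tensor, which settles the case of star graphs. Ye and Lim \cite[Section 8]{YL19} described the rank of a tensor on a tree, and the set of tensors of bounded rank, by edge flattenings. Ho\c{s}ten, Chakrabarty Paul, Schmidt, and Skurt \cite{Hos+26} derive the latter description over $\mathbb C$ from nested subspaces, and show that the flattening minors generate the prime ideal.

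The closest work is \cite{JSV25}, whose Theorems 3.9 and 3.11 are the statements reproved here. That paper works over infinite fields. It proves necessity of the local test with a Tucker decomposition, and sufficiency by induction on the depth of rooted subtrees, using tensor products of injective maps. It obtains local tensors that pass the test from \cite[Theorem 7]{CK11}. It also invokes \cite[Theorems 8.3 and 8.8, Corollary 8.9]{YL19}, extended from $\mathbb C$ to infinite fields.

\subsection{Tensor networks}\label{sec:prelim}
Let $\Bbbk$ be a field and write $[n]=\{1,\dots,n\}$. Let $G=(V,E)$ be a tree on $V=[d]$. We take $d\ge2$, since for one vertex there is nothing to prove. Denote the set of edges at $i$ by $E_i$. Each vertex carries a physical space $\mathbb V_i=\Bbbk^{n_i}$ with $n_i\ge1$, and each edge a bond dimension $r_e\ge0$. A \textit{local tensor} at $i$ is an array $T_i$ over $\Bbbk$ with a physical index $x_i\in[n_i]$ and a bond index $a_e\in[r_e]$ for each $e\in E_i$. The local tensors form a \textit{representation} of the tensor $T=g(T_1,\dots,T_d)\in\mathbb V_1\otimes\dots\otimes\mathbb V_d$ with entries
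\begin{equation}\label{eq:contraction}
T(x_1,\dots,x_d)=\sum_{(a_e)_{e\in E}}\ \prod_{i=1}^d T_i\bigl(x_i,(a_e)_{e\in E_i}\bigr).
\end{equation}
We write $\TN(G,\mathbf r)$ for the image of $g$, where $\mathbf r=(r_e)_{e\in E}$. This is the definition of \cite{YL19,JSV25}, written in dual bases at the two ends of each edge.

The \textit{slices} of an array along an index are the arrays obtained by fixing the value of that index. Slices along $a_e$ are called \textit{$e$-slices}. Deleting $e$ splits $G$ into two components, and the \textit{flattening} $T_{(e)}$ is $T$ read as a matrix, with the physical indices of one component labelling the rows and those of the other labelling the columns.

\subsection{Contributions}
Tuples of bond dimensions are compared componentwise.

\begin{definition}[Minimal bond dimensions]
The tuple $\mathbf r$ is \emph{minimal for} $T\in\TN(G,\mathbf r)$ if $\mathbf s\le\mathbf r$ and $T\in\TN(G,\mathbf s)$ force $\mathbf s=\mathbf r$. The set of such tensors $T$ is denoted by $\TN^\circ(G,\mathbf r)$.
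\end{definition}

\begin{remark}
We allow bond dimension zero so that the zero tensor needs no separate treatment. Insisting on positive bond dimensions, as in \cite{JSV25}, changes the definition in only one case: $(1,\dots,1)$ becomes minimal for $T=0$. Under that convention this case must be excluded from Theorem \ref{thm:minimality}, and likewise from \cite[Theorem 3.9]{JSV25}. Theorem \ref{thm:genericity} is unaffected, because this tuple is admissible and its set $\TN^\circ$ becomes all of $\TN$.
\end{remark}

The questions answered in \cite{JSV25} are these:
\begin{enumerate}[label=Q\arabic*]
\item \textbf{Minimality:} Which representations have minimal bond dimensions, and for which $\mathbf r$ does one exist?
\item \textbf{Genericity:} When one exists, is $\mathbf r$ minimal for a generic element of $\TN(G,\mathbf r)$?
\end{enumerate}

Theorems \ref{thm:minimality} and \ref{thm:genericity} give the same answers, with two simplifications in the proof. First, both directions of the local test come from a single formula for two adjacent vertices, so no rooted subtrees, Kronecker products of maps, or Tucker decompositions are needed. Second, existence and density follow together from the fact that a product of nonzero polynomials is nonzero. This replaces both the Carlini--Kleppe theorem and the appeal to the structure of $\TN(G,\mathbf r)$ as an irreducible variety. No result about tensors is quoted in any proof. As a supplement, Proposition \ref{prop:explicit} extends the existence statement to finite fields.

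\subsection{Outline}
Section \ref{sec:two} treats two adjacent vertices. Section \ref{sec:main} deduces minimality and genericity for all trees. Section \ref{sec:practical}, on which those proofs do not depend, constructs minimal representations explicitly.

\section{The case of two adjacent vertices}\label{sec:two}
Fix a representation of $T$ and an edge $e=\{i,j\}$, and put $r=r_e$. Let $A_1,\dots,A_r$ be the $e$-slices of $T_i$ and $B_1,\dots,B_r$ those of $T_j$. Summing over $a_e$ first in \eqref{eq:contraction} shows that $T$ depends on $T_i$ and $T_j$ only through
\begin{equation}\label{eq:merge}
C=\sum_{a=1}^r A_a\otimes B_a.
\end{equation}
To \textit{merge along $e$} is to replace $i$ and $j$ by one vertex with physical index $(x_i,x_j)$ and local tensor $C$. The result represents $T$ on a tree with edge set $E\setminus\{e\}$. The remaining edges keep their bond dimensions and their flattenings.

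If we merge along all edges other than $e$, two vertices remain, and their array $C$ is the matrix $T_{(e)}$. By \eqref{eq:merge}, it is a sum of $r_e$ matrices of rank at most one. Hence
\begin{equation}\label{eq:bound}
\rank T_{(e)}\le r_e\qquad\text{for all } T\in\TN(G,\mathbf r)\text{ and } e\in E.
\end{equation}

\begin{lemma}[Two adjacent vertices]\label{lem:two}
In the notation of \eqref{eq:merge}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $B_1,\dots,B_r$ are linearly dependent, then $T$ has a representation in which $r_e$ is lowered by one and the other bond dimensions are unchanged.
\item If $B_1,\dots,B_r$ are linearly independent, then along any index of $T_i$ other than $a_e$, the slices of $C$ satisfy exactly the same linear relations as the slices of $T_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After renumbering, $B_r=\sum_{a<r}\lambda_aB_a$. Then
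\[
C=\sum_{a<r}(A_a+\lambda_aA_r)\otimes B_a,
\]
and we take the factors in this sum as the new $e$-slices at $i$ and $j$.

(ii) Let $A_{ab}$ and $C_b$ be the $b$th slices of $A_a$ and $C$ along the chosen index. The $b$th slice of $T_i$ is then the list $(A_{1b},\dots,A_{rb})$. For scalars $\lambda_b$,
\[
\sum_b\lambda_bC_b=\sum_{a=1}^r\Bigl(\sum_b\lambda_bA_{ab}\Bigr)\otimes B_a.
\]
As the $B_a$ are independent, this is zero if and only if every bracket is zero, that is, if and only if $\sum_b\lambda_b(A_{1b},\dots,A_{rb})=0$.
\end{proof}

\section{The main result on arbitrary trees}\label{sec:main}
We need two notions from \cite{JSV25}. For $e\in E_i$, let $T_i^{(e)}$ be the matrix whose rows are the $e$-slices of $T_i$.

\begin{definition}[Admissible bond dimensions]
The tuple $\mathbf r$ is \emph{admissible} if no $T_i^{(e)}$ has more rows than columns, that is, if
\begin{equation}\label{eq:admissible}
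r_e\le n_i\prod_{f\in E_i\setminus\{e\}}r_f\qquad\text{for all } i\in V \text{ and } e\in E_i.
\end{equation}
\end{definition}

\begin{definition}[Full representation]
A representation is \emph{full} if the $e$-slices of $T_i$ are linearly independent, that is, $\rank T_i^{(e)}=r_e$, for all $i\in V$ and $e\in E_i$.
\end{definition}

In the language of \cite{JSV25}, fullness says that the effective multilinear rank of each local tensor equals its tuple of incident bond dimensions.

\begin{theorem}[Minimality]\label{thm:minimality}
Over any field, let $T=g(T_1,\dots,T_d)$ be represented on a tree $G$ with bond dimensions $\mathbf r$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\mathbf r$ is minimal for $T$;
\item the representation is full;
\item $\rank T_{(e)}=r_e$ for every $e\in E$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity, (a)$\Rightarrow$(b).} This is Lemma \ref{lem:two}(i).

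\textbf{Sufficiency, (b)$\Rightarrow$(c)$\Rightarrow$(a).} Merging preserves fullness. Indeed, each bond index of the merged tensor comes from one of the two old vertices, and Lemma \ref{lem:two}(ii), with that vertex as $i$, shows that the slices along it stay independent. The other local tensors do not change.

Given $e$, merge along all other edges. This leaves a full representation on two vertices, so $T_{(e)}=AB^\top$, where $A$ and $B$ each have $r_e$ columns and these are independent. Since $B^\top$ is surjective and $A$ is injective, (c) holds.

Finally, assume (c). If $T\in\TN(G,\mathbf s)$, then \eqref{eq:bound} gives $s_e\ge\rank T_{(e)}=r_e$ for every $e$, which proves (a).
\end{proof}

It remains to decide when full representations exist. Over an infinite field, there is no need to construct a local tensor meeting all its rank conditions at once.

\begin{theorem}[Genericity]\label{thm:genericity}
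Let $G$ be a tree with bond dimensions $\mathbf r$. If $\mathbf r$ is not admissible, then $\TN^\circ(G,\mathbf r)$ is empty. If $\mathbf r$ is admissible and $\Bbbk$ is infinite, then $\TN^\circ(G,\mathbf r)$ is nonempty, and it is Zariski open and dense in $\TN(G,\mathbf r)$.
\end{theorem}

\begin{proof}
A matrix with more rows than columns has dependent rows, so the first claim follows from Theorem \ref{thm:minimality}.

Let $\mathbf r$ be admissible and $\Bbbk$ infinite. By Theorem \ref{thm:minimality} and \eqref{eq:bound}, a tensor $T\in\TN(G,\mathbf r)$ lies in $\TN^\circ(G,\mathbf r)$ exactly when each $T_{(e)}$ has a nonzero $r_e\times r_e$ minor. This is an open condition.

For density, regard the entries of the local tensors as independent variables. By \eqref{eq:admissible}, we may form the determinant $\Delta_{i,e}$ of the first $r_e$ columns of $T_i^{(e)}$, an empty determinant being $1$. The entries of this matrix are distinct variables, so $\Delta_{i,e}$ is a nonzero polynomial. Hence so is
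\[
\Delta=\prod_{i\in V}\prod_{e\in E_i}\Delta_{i,e}.
\]
Wherever $\Delta\ne0$, the representation is full and $g$ takes its value in $\TN^\circ(G,\mathbf r)$. So if a polynomial $p$ vanishes on $\TN^\circ(G,\mathbf r)$, then $(p\circ g)\,\Delta$ vanishes everywhere. As $\Bbbk$ is infinite, this product is the zero polynomial, and therefore $p\circ g=0$. Thus $p$ vanishes on $\TN(G,\mathbf r)$, which proves density. Since $0\in\TN(G,\mathbf r)$, a dense subset is nonempty.
\end{proof}

This completes the proof of \cite[Theorems 3.9 and 3.11]{JSV25}. Over an infinite field, the answers are:
\begin{enumerate}[label=A\arabic*]
\item \textbf{Minimality:} The minimal representations are the full ones, and they exist precisely for admissible $\mathbf r$.
\item \textbf{Genericity:} An admissible $\mathbf r$ is minimal on a dense open subset of $\TN(G,\mathbf r)$.
\end{enumerate}

\begin{remark}
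The step with $\Delta$ is Weyl's classical principle of the irrelevance of algebraic inequalities. Over $\mathbb R$ or $\mathbb C$, the set where $\Delta\neq0$ is dense in the Euclidean topology and $g$ is continuous, so Euclidean density follows as well.
\end{remark}

We can now recover the earlier results on ranks. For a star whose centre has physical dimension one, the edge flattenings are the mode unfoldings. The two theorems then say that, over an infinite field, $(r_1,\dots,r_m)$ is the multilinear rank of some tensor in $\Bbbk^{n_1}\otimes\dots\otimes\Bbbk^{n_m}$ if and only if $r_k\le n_k$ and $r_k\le\prod_{l\ne k}r_l$ for all $k$. This is \cite[Theorem 7]{CK11}. The next corollary gives \cite[Theorems 8.3 and 8.8]{YL19} and the set-theoretic description in \cite[Corollary 8.9]{YL19}.

\begin{corollary}[Ranks from flattenings]
Over any field and on any tree $G$, each tensor $T$ has exactly one minimal tuple, namely $(\rank T_{(e)})_{e\in E}$. Moreover,
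\[
\TN(G,\mathbf r)=\{T:\rank T_{(e)}\le r_e\text{ for all }e\in E\},
\]
so $\TN(G,\mathbf r)$ is Zariski closed.
\end{corollary}

\begin{proof}
Write $T=\sum_{k=1}^N v_{1k}\otimes\dots\otimes v_{dk}$ and give every edge dimension $N$. Let the entry of $T_i$ be $v_{ik}(x_i)$ when all its bond indices equal $k$, and zero when they are not all equal. As $G$ is connected, this represents $T$. Hence a minimal tuple exists, and Theorem \ref{thm:minimality}(c) identifies it. Padding a minimal representation with zeros gives the inclusion $\supseteq$, and \eqref{eq:bound} gives the other.
\end{proof}

\section{Practical construction of minimal tree tensor networks}\label{sec:practical}
For initialising or testing an algorithm, an explicit tensor of prescribed rank can be more convenient than a generic one. The following construction provides one over any field. For three indices, the idea of keeping some of the entries of a reshaped identity matrix appears in a note in the paper of Huber and de Vicente \cite{HV13}.

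\begin{proposition}[Explicit minimal representations]\label{prop:explicit}
Over any field, every admissible tuple $\mathbf r$ on a tree $G$ has a full representation whose local tensors have entries in $\{0,1\}$. Consequently, over any field, $\TN^\circ(G,\mathbf r)\ne\emptyset$ if and only if $\mathbf r$ is admissible.
\end{proposition}

\begin{proof}
If some $r_e$ is zero, then \eqref{eq:admissible} and connectedness force $\mathbf r=\mathbf 0$, and fullness is vacuous. Otherwise, fix a vertex $i$ and number its edges $1,\dots,m$ so that $r_1$ is the largest of their dimensions. By \eqref{eq:admissible}, the box $Q=[n_i]\times[r_2]\times\dots\times[r_m]$ has at least $r_1$ points. Its subset
\[
\bigl\{(1,\min\{a,r_2\},\dots,\min\{a,r_m\}) : a\in[r_1]\bigr\}
\]
has at most $r_1$ points and projects onto $[r_k]$ for each $k\ge2$. Enlarge it to a set of exactly $r_1$ distinct points $q_1,\dots,q_{r_1}$ of $Q$. Let $T_i$ have entry $1$ where $a_1=a$ and the remaining indices equal $q_a$, for $a\in[r_1]$, and entry $0$ elsewhere.

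The slices along $a_1$ are distinct standard basis arrays, so they are independent. For $k\ge2$, the slices along $a_k$ are nonzero by the projection property. They have disjoint supports, because each value of $a_1$ occurs in only one nonzero entry of $T_i$. So they too are independent, and the representation is full. The last claim follows from Theorem \ref{thm:minimality} and the first part of Theorem \ref{thm:genericity}.
\end{proof}

\begin{example}
Let $n_i=1$ and $(r_1,r_2,r_3)=(4,3,2)$. Omitting the physical index, the initial subset consists of $(1,1)$, $(2,2)$, and $(3,2)$, and we may add $(1,2)$. The local tensor then has ones at $(1,1,1)$, $(2,2,2)$, $(3,3,2)$, and $(4,1,2)$.
\end{example}

Thus A1 holds over every field. In A2 the field must be infinite, since over a finite field every set of tensors is Zariski closed. For instance, the $2\times2$ matrices of rank two are then not dense among those of rank at most two.

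\end{document}
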